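\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf On the planar liquid drop problem with Riesz repulsion:
  Connected and local minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent In the planar isoperimetric problem with a Riesz repulsion of
  exponent $\alpha\in(0,2)$, minimizers are disks at small mass and do not
  exist at large mass. We show that stable drops persist beyond the
  non-existence threshold. If $1.97\le\alpha<2$, then at every mass the
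  energy has a regular minimizer among connected open sets, and this set is
  an $L^1$-local minimizer among all sets. For every $\alpha\in(0,2)$, thin
  annuli are local minimizers at all large masses, and the disk stops being
  the best connected set strictly before it loses stability.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the energy
\begin{equation}\label{E}
  E(F)=P(F)+V(F),\qquad V(F):=\int_F\int_F\frac{dx\,dy}{|x-y|^\alpha},
\end{equation}
on measurable sets $F\subset\RR^2$ of prescribed mass $|F|=m$. Here $P$ is
the De Giorgi perimeter and $\alpha\in(0,2)$. This is the planar form of
Gamow's liquid drop model. A set $\Omega$ will be called a \emph{local
minimizer} if, for some $\delta>0$, we have $E(\Omega)\le E(F)$ for all
measurable $F$ with $|F|=|\Omega|$ and $|F\triangle\Omega|<\delta$.

Much is known about global minimizers. Kn\"upfer and Muratov \cite{KM}
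proved that they are disks for small $m$ and do not exist for large $m$. For
small $\alpha$ they showed that these two regimes meet at the mass where one
disk has the energy of two equal disks infinitely far apart. Muratov and
Zaleski \cite{MZ} obtained this alternative in the explicit range
$\alpha\le0.034$. Luo and Wei \cite{LW} recently proved it for $\alpha=1$,
after Chodosh and Gianocca \cite{CG} had settled the Coulomb problem in three
dimensions.

Both halves of the argument in \cite{MZ} use that a minimizer is connected,
through the bound $\diam\Omega\le\frac12P(\Omega)$. In particular,
non-existence is obtained by showing that a connected set of large mass has
more energy than several distant disks. This comparison does not tell whether
a large drop is actually driven to break up. Is there a best \emph{connected}
drop, or do minimizing sequences of connected sets separate into pieces
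joined by necks of vanishing width? And is it still true of local minimizers
that they are either disks or absent?

For the disk the situation is understood. By results of Bonacini and
Cristoferi \cite{BC} and of Figalli, Fusco, Maggi, Millot and Morini
\cite{FFMMM}, it is a local minimizer for $m<m_s$ and is not one for $m>m_s$,
where
\begin{equation}\label{ms}
  m_s(\alpha)=\pi\left(\frac{3\,\Gamma(2-\frac\alpha2)\,
  \Gamma(3-\frac\alpha2)}{\pi\alpha\,\Gamma(3-\alpha)}\right)^{\frac2{3-\alpha}}.
\end{equation}
Critical points bifurcating from balls were constructed in \cite{Frank,DGM},
but to our knowledge no local minimizer of \eqref{E} other than a disk was
known for any $\alpha$. For the related problem with a logarithmic kernel,
Kang and Ren \cite{KR} found ring-shaped equilibria and analyzed their
stability, and Ren and Wei \cite{RW} found oval ones. Xu and Du \cite{XD}
conjectured from numerical evidence that the oval branch is subcritical.

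The connectedness constraint was introduced into \eqref{E} by Dayrens,
Masnou, Novaga and Pozzetta \cite{DMNP}. They proved existence of minimizers
for the relaxed energy, in which separate pieces may be joined by curves
whose length is counted twice. Dondl, Novaga, Wojtowytsch and Wolff-Vorbeck
\cite{DNWW} studied the logarithmic analogue and pointed out the lack of a
regularity theory. Beyond the small masses at which the disk is optimal,
these works do not decide whether the relaxation is needed. Our main result
shows that, in an explicit range of exponents, it is not needed at any mass.

\begin{thm}\label{t:main}
  Let $1.97\le\alpha<2$ and $m>0$. Then the infimum of $E$ over connected
  open sets of mass $m$ is attained by a bounded set $\Omega$ with boundary
  of class $C^2$. This set is a local minimizer of $E$.
\end{thm}

The second result holds for all exponents, including those treated in
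\cite{MZ} and \cite{LW}.

\begin{thm}\label{t:all}
  Let $0<\alpha<2$.
  \begin{enumerate}[(i)]
  \item For every sufficiently large $m$, some annulus of mass $m$ is a local
    minimizer of $E$.
  \item The disk of mass $m_s$ is not a local minimizer. Moreover, there is
    $m_d<m_s$ such that for every $m>m_d$ some convex set of mass $m$ has
    less energy than the disk of mass $m$.
  \end{enumerate}
\end{thm}

Thus for $\alpha\ge1.97$ there is a local minimizer other than the disk at
every mass $m>m_d$, and for $m_d<m<m_s$ it coexists with the stable disk.

To prove Theorem \ref{t:main} we minimize over compact connected sets, with
the outer Minkowski content in place of the perimeter. Let $v$ be the
potential of an optimal set and $\mu$ the Lagrange multiplier. The set is
regular except at \emph{pinch points}, around which almost every small circle
meets it in at least two pieces. We show that the set is locally convex
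wherever the pressure $\mu-2v$ is positive. This is a local counterpart of
the convexity step in \cite{KM,MZ} that needs no a priori regularity, and it
gives $2v\ge\mu$ at a pinch point. On the other hand, for $\alpha$ near $2$
the potential essentially measures the density of the set, averaged over many
small scales, and the value $\mu/2$ requires a density of about one half. A
monotonicity formula shows that the density at a pinch point is lower.

Only this last comparison restricts $\alpha$. The number $1.97$ is not
optimal, but our estimates are far from reaching $\alpha=1$. For
$\alpha<1.97$ we leave open whether pinch points can occur, and whether local
minimizers exist at all intermediate masses.

Sec.~\ref{sec:prelim} contains the tools we use. The relaxed problem is set
up in Sec.~\ref{sec:relax}. Pinch points are studied in Sec.~\ref{sec:reg}
and excluded in Sec.~\ref{sec:nopinch}. Sec.~\ref{sec:annuli} treats annuli
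and disks, and the theorems are assembled in Sec.~\ref{sec:proof}. We write
throughout
\[
  q:=2-\alpha .
\]

\section{Preliminaries}\label{sec:prelim}

For $|F|<\infty$ the potential $v_F(x):=\int_F|x-y|^{-\alpha}dy$ is
continuous, and $v_F\le\frac{2\pi}q(|F|/\pi)^{q/2}$ by rearrangement. Since
\begin{equation}\label{dV}
  V(F')-V(F)=\int(\chi_{F'}-\chi_F)(v_F+v_{F'})\,dx,
\end{equation}
$V$ is Lipschitz in $L^1$ on sets of bounded mass. We also have
$E(sF)=sP(F)+s^{2+q}V(F)$. Hence, if the dilate of $F$ with mass $m$ has
energy at least $e>0$, then
\begin{equation}\label{scale}
  E(F)\ge e\min\big\{1,(|F|/m)^{1+q/2}\big\}
  \ge e-\Big(1+\frac q2\Big)\frac em\,(m-|F|)_+ .
\end{equation}

A set $F$ is a \emph{$\Lambda$-minimizer} in an open disk $B$ if
$P(F;B)\le P(G;B)+\Lambda|F\triangle G|$ whenever $F\triangle G\Subset B$. We
use the following classical facts.

\begin{prop}[\cite{Tamanini}, {\cite[Part III]{Maggi}}, \cite{CL}]
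  \label{p:reg}\
  \begin{enumerate}[(i)]
  \item A $\Lambda$-minimizer in $B$ agrees a.e.\ in $B$ with an open set
    whose boundary in $B$ is of class $C^1$.
  \item Let $F_i$ be $\Lambda$-minimizers in all disks of a fixed radius,
    converging in $L^1$ to a bounded open set $\Omega$ of class $C^2$. Then
    for large $i$ the boundaries $\partial F_i$ are normal graphs over
    $\partial\Omega$, with $C^1$ norms tending to zero.
  \end{enumerate}
\end{prop}

For a compact set $X$ we define the open neighborhoods and the outer
Minkowski content by
\[
  X^t:=\{y:\dist(y,X)<t\},\qquad
  M(X):=\limsup_{t\to0}\frac{|X^t\setminus X|}{t}.
\]
For piecewise smooth sets, $M$ is the perimeter plus twice the length of the
one-dimensional parts. A \emph{continuum} is a nonempty compact connected
set.

\begin{prop}[Sz.-Nagy \cite{Nagy}]\label{p:nagy}
  For every continuum $K\subset\RR^2$, the function $t\mapsto|K^t|-\pi t^2$
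  is concave on $(0,\infty)$.
\end{prop}

\noindent In particular, the upper limit defining $M(K)$ is a limit, and
\begin{equation}\label{steiner}
  |K^t|\le|K|+tM(K)+\pi t^2 .
\end{equation}

The next bound is elementary. For $\alpha=1$ the argument appears in
\cite[Lemma 2.1]{LW}.

\begin{lem}\label{l:interp}
  For every $F$ of finite mass and perimeter and every $\ell>0$,
  \[
    V(F)\ge\frac{2\pi}q\,\ell^q|F|-\frac{2\ell^{1+q}}{1+q}P(F).
  \]
\end{lem}

\begin{proof}
  We have $|F\setminus(F+z)|\le\frac12\int_{\partial^*F}|z\cdot\nu|\,d\HH$.
  So the mean of $|F\cap(F+z)|$ over $|z|=r$ is at least $|F|-rP(F)/\pi$. Now
  restrict $V(F)=\int|z|^{-\alpha}|F\cap(F+z)|\,dz$ to $|z|<\ell$.
\end{proof}

Local minimality will be checked by the penalization method of
\cite{CL,AFM}, in the following form.

\begin{lem}\label{l:local}
  Let $\Omega$ be a bounded open set of class $C^2$ and mass $m$. Suppose
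  that $E(\Omega)\le E(F)$ for all $F$ of mass $m$ whose boundary is a normal
  graph over $\partial\Omega$ of sufficiently small $C^1$ norm. Then $\Omega$
  is a local minimizer.
\end{lem}

\begin{proof}
  Suppose that $|F_i|=m$, $|F_i\triangle\Omega|\to0$ and $E(F_i)<E(\Omega)$.
  The functional
  \[
    \mathcal J(F):=E(F)+\frac{2E(\Omega)}m\,\big||F|-m\big|
  \]
  is lower semicontinuous on the complete metric space $\{F:|F|\le2m\}$ with
  the $L^1$ distance. Extend the normal of $\Omega$ to a $C^1_c$ field of
  length at most one. The divergence theorem and \eqref{dV} then give
  $\mathcal J(F)\ge E(\Omega)-C|F\triangle\Omega|$ for some $C>0$. By
  Ekeland's principle there are sets $G_i$ with
  \[
    \mathcal J(G_i)+2C|G_i\triangle F_i|\le\mathcal J(F_i)<E(\Omega),\qquad
    \mathcal J(G_i)\le\mathcal J(F)+2C|F\triangle G_i|\quad\forall F.
  \]
  The first inequality implies $2|G_i\triangle F_i|\le|G_i\triangle\Omega|$,
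  so $G_i\to\Omega$ in $L^1$. By the second, Proposition \ref{p:reg}(ii)
  applies to the $G_i$. For large $i$ the dilate of $G_i$ with mass $m$
  therefore has energy at least $E(\Omega)$. Then
  $\mathcal J(G_i)\ge E(\Omega)$ by \eqref{scale}, a contradiction.
\end{proof}

\section{A relaxed problem for connected sets}\label{sec:relax}

In this section and the next, $\alpha\in(0,2)$ and $m>0$ are arbitrary. Let
\[
  e:=\inf\{M(K)+V(K):\ K\text{ a continuum},\ |K|=m\}.
\]

\begin{lem}[Existence]\label{l:exist}
  The infimum $e$ is attained, and $e\le E(\Omega)$ for every connected open
  set $\Omega$ of mass $m$.
\end{lem}

\begin{proof}
  A continuum satisfies $|K^t|\ge2t\diam K$, so by \eqref{steiner} a
  minimizing sequence $K_j$ has bounded diameters. After translations, a
  subsequence converges in the Hausdorff distance to a continuum $K$. Then
  $|K_j\setminus K|\to0$, and \eqref{steiner} yields
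  \[
    |K^t|\le m+t\liminf_j M(K_j)+\pi t^2\qquad\forall t>0.
  \]
  Hence $|K|=m$, $K_j\to K$ in $L^1$ and $M(K)\le\liminf_jM(K_j)$. So $K$ is
  optimal.

  Let $\Omega$ be open and connected, with $|\Omega|=m$ and
  $P(\Omega)<\infty$. Suitable superlevel sets $G_i$ of mollifications of
  $\chi_\Omega$ are smooth and bounded, converge to $\Omega$ in $L^1$ and in
  perimeter, and eventually contain any compact subset of $\Omega$. As
  $\Omega$ is exhausted by continua, there are components of $G_i$ which
  converge to $\Omega$ in $L^1$. Their closures, dilated to mass $m$, show
  that $e\le E(\Omega)$.
\end{proof}

We fix an optimal continuum $K$ and set
\[
  v:=v_K,\qquad \mu:=\frac{M(K)+(2+q)V(K)}{2m},\qquad
  \bar\mu:=\Big(1+\frac q2\Big)\frac em,\qquad r_*:=\frac2{\bar\mu}.
\]
Note that $\bar\mu\le(2+q)\mu$. As in \eqref{scale}, every continuum $K'$
satisfies
\begin{equation}\label{min}
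  M(K)+V(K)\le M(K')+V(K')+\bar\mu\,|K\setminus K'| .
\end{equation}

Let $\lambda$ be a weak limit of the measures
$t^{-1}\chi_{K^t\setminus K}\,dx$ along a sequence $t\to0$. It is supported
in $K$ and has total mass $M(K)$. These measures are the total variations of
the functions $(1-\dist(\cdot,K)/t)_+$, which tend to $\chi_K$. Hence
$\lambda\ge|D\chi_K|$, and in particular $M(K)\ge P(K)$. The isoperimetric
inequality now gives $\pi r_*^2<m$.

Consequently, for $x\in K$ and $0<r<r_*$ the set $J_r:=K\cap\partial B_r(x)$
is nonempty. Let $n(r)\le\infty$ be the number of components of
$\partial B_r(x)\setminus K$. Then
\[
  2n(r)=\lim_{t\to0}t^{-1}\HH\big(\{y\in\partial B_r(x):0<\dist(y,J_r)<t\}\big),
\]
and Fatou's lemma gives
\begin{equation}\label{count}
  \lambda(B_r(x))\ge2\int_0^rn(s)\,ds .
\end{equation}

Our competitors come from two constructions.

\begin{lem}[Replacement in a disk]\label{l:surgery}
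  Let $B$ be an open disk with $J:=K\cap\partial B\ne\varnothing$, and let
  $Z$ be a continuum with $J\subset Z\subset\overline B$. Then
  $K':=(K\setminus B)\cup Z$ is a continuum, and
  \[
    M(K')\le M(K)-\lambda(B)+M(Z)-\HH(J).
  \]
\end{lem}

\begin{proof}
  In a separation of $K'$, the part not containing $Z$ would be disjoint from
  $\overline B$, and so would be open and closed in $K$. Thus $K'$ is
  connected.

  Let $y^*$ be the radial projection of $y$ onto $\partial B$. The collar
  $C_t:=\{y\in\overline B^{\,t}\setminus\overline B:y^*\in J\}$ lies in
  $K^t\cap(Z^t\setminus Z)$, and $|C_t|\ge t\HH(J)$. Every point of
  $(K')^t\setminus K'$ belongs to one of the sets
  \[
    (K^t\setminus K)\setminus B,\qquad (Z^t\setminus Z)\setminus C_t,\qquad
    N_t:=\big(B\cap(K\setminus B)^t\big)\setminus Z^t .
  \]
  If $y\in N_t$, then $|y-y^*|<t$ and $y^*\in K^{2t}\setminus K$. Since $K$
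  is closed, $|N_t|=o(t)$. Divide by $t$ and pass to the limit along the
  sequence defining $\lambda$.
\end{proof}

\begin{lem}[Adding a convex hull]\label{l:hull}
  If $C\subset K$ is a continuum, then $M(K\cup\conv C)\le M(K)$.
\end{lem}

\begin{proof}
  Put $D:=\conv C$ and $X:=K\cap D$. Since $X^t\subset K^t\cap D^t$,
  \[
    |(K\cup D)^t\setminus(K\cup D)|\le
    |K^t\setminus K|+|D^t\setminus D|-|X^t\setminus X| .
  \]
  Every line meeting $D$ meets $C$, and hence meets the bounded open set
  $X^s$ for each $s>0$. Slicing and Cauchy's formula give $P(X^s)\ge M(D)$.
  By the coarea formula, $|X^t\setminus X|=\int_0^tP(X^s)\,ds\ge tM(D)$, and
  the claim follows.
\end{proof}

\section{Regular points and pinch points}\label{sec:reg}

We call $x\in K$ a \emph{pinch point} if $n(r)\ge2$ for a.e.\
$r\in(0,r_*)$. At all other points the connectedness constraint is inactive.

\begin{prop}[Regularity]\label{p:regular}
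  If $x\in K$ is not a pinch point, then in a neighborhood of $x$ the set $K$
  is the closure of an open set of class $C^1$, and $\lambda=|D\chi_K|$.
\end{prop}

\begin{proof}
  For a.e.\ $r$ we have $|D\chi_K|(\partial B_r(x))=0$, and the trace of
  $\chi_K$ on $\partial B_r(x)$ is $\chi_{J_r}$. Choose such an $r<r_*$ for
  which $J:=J_r$ is connected, and put $B:=B_r(x)$.

  Let $G$ have finite perimeter, with $G\triangle K\Subset B$. Take smooth
  compact sets $G_i$, with boundaries transversal to $\partial B$, converging
  to $G$ in $L^1$ and in perimeter. Then $P(G_i;B)\to P(G;B)$. Since traces
  are continuous under strict convergence \cite[Theorem 3.88]{AFP}, also
  $\HH((G_i\cap\partial B)\triangle J)\to0$. The piecewise smooth sets
  $Y_i:=(G_i\cap\overline B)\cup J$ therefore satisfy
  \[
    M(Y_i)=P(G_i;B)+\HH(G_i\cap\partial B)+2\HH(J\setminus G_i)
    \to P(G;B)+\HH(J).
  \]
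  Let $Z_i$ be the component of $Y_i$ containing $J$, and let
  $R_i:=Y_i\setminus Z_i$. By the isoperimetric inequality,
  \[
    M(Y_i)-M(Z_i)=P(R_i)\ge\frac2r|R_i|\ge\bar\mu|R_i| .
  \]
  For $K_i:=(K\setminus B)\cup Z_i$ we have $V(K_i)\le V(G)+o(1)$ and
  $|K\setminus K_i|\le|K\setminus G|+|R_i|+o(1)$. So \eqref{min} and Lemma
  \ref{l:surgery} give, in the limit,
  \[
    \lambda(B)\le P(G;B)+V(G)-V(K)+\bar\mu|K\setminus G| .
  \]
  The choice $G=K$ shows that $\lambda=|D\chi_K|$ in $B$. General $G$ show
  that $K$ is a $\Lambda$-minimizer in $B$ for some $\Lambda$.

  Let $U$ be the open set given by Proposition \ref{p:reg}(i). Since $K$ is
  closed, $\overline U\cap B\subset K$. Suppose that
  $y\in(K\cap B)\setminus\overline U$. Then $\lambda$ vanishes near $y$,
  while a.e.\ small circle around $y$ meets $K$ in a nonempty null set. This
  contradicts \eqref{count} at $y$.
\end{proof}

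\begin{prop}[Pressure at a pinch point]\label{p:pressure}
  If $x$ is a pinch point, then $2v(x)\ge\mu$.
\end{prop}

\begin{proof}
  Suppose that $2v(x)<\mu$. Let $K'\supset K$ be a continuum with
  $K'\setminus K\subset\overline B_\rho(x)$, and put $\delta:=|K'\setminus K|$
  and $s:=(1+\delta/m)^{-1/2}$. Comparing $K$ with $sK'$ gives
  \[
    M(K')\ge s^{-1}e-s^{1+q}V(K')
    =M(K)+\mu\delta-\big(V(K')-V(K)\big)+O(\delta^2).
  \]
  By \eqref{dV}, $V(K')-V(K)=(2v(x)+o(1))\delta$ as $\rho\to0$, uniformly in
  $K'$. Hence there are $\rho\in(0,r_*)$ and $c>0$ such that all these $K'$
  satisfy
  \begin{equation}\label{outward}
    M(K')\ge M(K)+c\,|K'\setminus K| .
  \end{equation}

  Let $C$ be a component of $K\cap\overline B_\rho(x)$. By Lemma \ref{l:hull}
  and \eqref{outward}, $|\conv C\setminus K|=0$. If $\conv C$ has interior
  points, it is contained in the closed set $K$, and so equals $C$. Otherwise
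  $C$ is a connected subset of a line. In both cases $C$ is convex.

  Since $K$ is a continuum not contained in $\overline B_\rho(x)$, each such
  component reaches $\partial B_\rho(x)$. If $k\ge2$ of them meet
  $B_{\rho/2}(x)$, then $n\ge k$ on $(\rho/2,\rho)$, and $k\rho\le M(K)$ by
  \eqref{count}. So only finitely many do, and near $x$ the set $K$ coincides
  with a compact convex set.

  All small circles around $x$ meet this convex set in a connected set,
  unless it is a segment with $x$ in its relative interior. As $x$ is a pinch
  point, $K\cap\overline B_r(x)$ is therefore a diameter for some $r<\rho$.
  Apply Lemma \ref{l:surgery} to the rhombus $Z$ which has this diameter as
  one diagonal and whose other diagonal has length $2h$. Since
  $\lambda(B_r(x))\ge4r$, we get
  \[
    M(K')\le M(K)+4\sqrt{r^2+h^2}-4r,\qquad |K'\setminus K|=2rh .
  \]
  For small $h$ this contradicts \eqref{outward}.
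\end{proof}

\section{Nonexistence of pinch points}\label{sec:nopinch}

In this section $0<q\le0.03$. We first bound the contribution of the distant
parts of $K$ to the potential, independently of the mass.

\begin{lem}[Bound on the far field]\label{l:far}
  For every $y\in\RR^2$,
  \[
    \int_{K\setminus B_1(y)}\frac{dz}{|y-z|^\alpha}\le30 .
  \]
\end{lem}

\begin{proof}
  The integral is at most $m$, so we may assume $m>\pi$. The rectangle
  $F=[0,3m]\times[0,\frac13]$ satisfies $|F\cap(F+z)|\le m(1-3|z_2|)_+$.
  Using $\sin\theta\ge2\theta/\pi$ on $[0,\frac\pi2]$, we obtain
  \[
    \frac{V(F)}m\le\frac1{q(1+q)}\int_0^{2\pi}|3\sin\theta|^{-q}d\theta
    \le\frac{2\pi}q\,\frac{3^{-q}}{1-q^2},\qquad
    \frac{P(F)}m\le6+\frac2{3\pi}.
  \]
  Since $(1+\frac q2)3^{-q}\le(1-\frac q2)(1-q^2)$ for $q\le0.03$, it follows
  that $\bar\mu\le\frac{2\pi}q+3.2$. Lemma \ref{l:interp} with
  $\ell=\frac12$ then shows that every set $S$ of finite mass satisfies
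  \begin{equation}\label{ES}
    E(S)\ge\frac{2\pi}q\,2^{-q}|S|\ge\Big(\frac{2\pi}q-4.4\Big)|S|
    \ge(\bar\mu-7.6)|S| .
  \end{equation}

  Let $f(r):=|K\cap B_r(y)|$ and $R:=\inf\{r\ge1:f(r)\ge\pi r\}\le\infty$.
  For $1\le r\le R$ we have $f(r)\le\pi r$, and integration by parts gives
  \begin{equation}\label{mid}
    \int_1^Rr^{-\alpha}df(r)\le\frac{\pi\alpha}{\alpha-1}<6.4 .
  \end{equation}
  We are done if $R=\infty$ or $K\subset B:=B_R(y)$. Otherwise $S:=K\cap B$
  has mass $\pi R$, the set $J:=K\cap\partial B$ is nonempty, and
  $P(S)\le\lambda(B)+\HH(J)$. We remove $S$ and reconnect the rest along the
  circle. That is, we use Lemma \ref{l:surgery} with $Z=\partial B$, for
  which $M(Z)=4\pi R=4|S|$. Then \eqref{min} yields
  \[
    E(S)+2\int_S\int_{K\setminus B}\frac{dz\,dz'}{|z-z'|^\alpha}
    \le(\bar\mu+4)|S| .
  \]
  Here $|z-z'|\le2|z-y|$ for $z\notin B$ and $z'\in B$. Hence, by \eqref{ES},
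  \[
    \int_{K\setminus B}\frac{dz}{|y-z|^\alpha}\le2^{\alpha-1}(7.6+4)\le23.2 .
  \]
  Adding \eqref{mid} completes the proof.
\end{proof}

\begin{prop}[No pinching]\label{p:nopinch}
  If $q\le0.03$, then $K$ has no pinch points.
\end{prop}

\begin{proof}
  Lemma \ref{l:interp} with $\ell=\frac14$ gives
  $2m\mu\ge P(K)+2V(K)\ge\frac{4\pi}q4^{-q}m$. So, by Proposition
  \ref{p:pressure}, a pinch point $x$ must satisfy
  \begin{equation}\label{vlow}
    q\,v(x)\ge\frac{q\mu}2\ge\pi\,4^{-0.03}>3 .
  \end{equation}
  We prove the opposite inequality. Put
  \[
    \bar v:=\frac{2\pi}q+30\le\frac{7.19}q,\qquad
    \Lambda:=\frac{30}q,\qquad r_0:=\frac q{100}.
  \]
  By Lemma \ref{l:far}, the potential of $K\cup B_{r_0}(x)$ is at most
  $\bar v$ in $B_{r_0}(x)$. We have $2\bar v\le\Lambda$ and, using
  Proposition \ref{p:pressure} again,
  $\bar\mu\le(2+q)\mu\le2(2+q)\bar v\le\Lambda$. In particular $r_0<r_*$.

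  Let $\theta(r):=\HH(J_r)/r$. For a.e.\ $r<r_0$ we have $2\le n(r)<\infty$,
  by \eqref{count}. The boundary of $Z:=\conv J_r$ then consists of $J_r$ and
  $n=n(r)$ chords, which subtend the total angle $2\pi-\theta$. By concavity
  of the sine,
  \[
    M(Z)-\HH(J_r)\le2nr\sin\frac{2\pi-\theta}{2n}.
  \]
  The corresponding set $K'$ in Lemma \ref{l:surgery} satisfies
  $V(K')-V(K)\le2\bar v|K'\setminus K|$ by \eqref{dV}. Combining
  \eqref{count}, \eqref{min} and Lemma \ref{l:surgery}, we obtain
  \begin{equation}\label{N}
    4\le N(r):=\frac2r\int_0^rn(s)\,ds
    \le2n\sin\frac{2\pi-\theta}{2n}+\pi\Lambda r\le2\pi+\pi\Lambda r .
  \end{equation}
  Since $n\ge2$ and $0\le\theta\le2\pi$, this gives a version of the
  classical monotonicity formula:
  \[
    rN'(r)+\pi\Lambda r=2n-N+\pi\Lambda r
    \ge2n\Big(1-\sin\frac{2\pi-\theta}{2n}\Big)
    \ge4\Big(1-\cos\frac\theta4\Big)\ge\frac{\theta^2}{\pi^2}.
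  \]
  Dividing by $r$, integrating and using \eqref{N}, we find
  \[
    \frac1{\pi^2}\int_0^{r_0}\theta^2(r)\,\frac{dr}r
    \le2\pi-4+2\pi\Lambda r_0<4.2 .
  \]
  By the Cauchy--Schwarz inequality,
  \[
    q\int_0^{r_0}\theta(r)\,r^{q-1}dr\le\pi\sqrt{2.1\,q}\;r_0^q\le0.79\,r_0^q .
  \]
  Finally, $r_0^q\ge0.0003^{0.03}>0.78$. Splitting the integral defining
  $v(x)$ at the radii $r_0$ and $1$, we arrive at
  \[
    q\,v(x)\le0.79\,r_0^q+2\pi(1-r_0^q)+30q\le7.19-5.49\cdot0.78<3,
  \]
  which contradicts \eqref{vlow}.
\end{proof}

\section{Perturbations of annuli and disks}\label{sec:annuli}

Now $\alpha\in(0,2)$ is again arbitrary, and $c,C$ denote positive constants
depending only on $\alpha$. As in \cite{KM,MZ} we rescale: with
$E_\eps:=P+\eps V$ and $\eps=s^{1+q}$ we have $E(sF)=sE_\eps(F)$. Angular
integrals are over $(0,2\pi)$ unless indicated. For $\tau>0$ and $k\ge0$ let
\[
  \Phi_\tau(\theta):=(2\cosh\tau-2\cos\theta)^{-\alpha/2},\qquad
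  g_k(\tau):=\int\Phi_\tau\cos k\theta\,d\theta,
\]
and, with $\Phi_0$ given by the same formula,
\[
  D_k:=\int\Phi_0\,(\cos\theta-\cos k\theta)\,d\theta,\qquad
  \delta_k:=D_{k+1}-D_k .
\]
Thus $D_0=-\delta_0$ and $D_1=0$.

\begin{lem}[Fourier coefficients]\label{l:fourier}\
  \begin{enumerate}[(i)]
  \item We have $g_k(\tau)>0$ and $g_0(\tau)\le C\tau^{-\alpha/2}$. If
    $1\le k\le1/\tau$, then $g_k(\tau)\ge ck^{\alpha-1}$. The limit
    $g_k(0):=\lim_{\tau\to0}g_k(\tau)\in(0,\infty]$ exists, and is finite
    exactly when $\alpha<1$.
  \item We have $\delta_0>0$ and
    $\delta_{k+1}=\frac{2k+\alpha}{2k+4-\alpha}\,\delta_k$. As $k\to\infty$,
    $D_k=o(k)$ and $D_k^2=o(k^{1+\alpha})$.
  \item We have $\delta_0<g_0(0)$, and $1+D_k/g_k(0)\le k$ for $k\ge1$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Write $(1-z)^{-\alpha/2}=\sum\beta_nz^n$, where the $\beta_n$ are positive
  and comparable to $(n+1)^{\alpha/2-1}$. From
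  $\Phi_\tau=e^{-\alpha\tau/2}|1-e^{-\tau+i\theta}|^{-\alpha}$ we get
  \[
    g_k(\tau)=2\pi e^{-(k+\alpha/2)\tau}\sum_{n\ge0}\beta_n\beta_{n+k}e^{-2n\tau}.
  \]
  This gives (i), where the lower bound comes from the terms $n\le k$. The
  bound on $g_0$ follows from $\Phi_\tau\le C|\tau\theta|^{-\alpha/2}$ for
  $|\theta|\le\pi$.

  Next, $\delta_k=\int(2\sin\frac\theta2)^{1-\alpha}\sin(k+\frac12)\theta\,d\theta$.
  The recursion is obtained by integrating the derivative of
  $(\sin\frac\theta2)^q\sin(k+1)\theta$. It shows that $\delta_k$ decreases to
  zero, so $D_k=o(k)$. For $\alpha<1$ the numbers $D_k=g_1(0)-g_k(0)$ are even
  bounded. This proves (ii).

  Part (iii) is trivial if $\alpha\ge1$. For $\alpha<1$ we have
  $\delta_0=g_0(0)-g_1(0)$, and a similar integration by parts gives
  $g_k(0)/g_{k+1}(0)=\frac{2k+2-\alpha}{2k+\alpha}\le\frac{k+1}k$. Hence
  $g_1(0)/g_k(0)\le k$.
\end{proof}

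Consider the annulus $\Omega_\tau:=\{r_1<|x|<r_2\}$ with $r_1=e^{-\tau/2}$
and $r_2=e^{\tau/2}$. Let $w(|x|)$ be its potential, and put
\[
  H(\tau):=\tfrac12\big(w(r_1)-w(r_2)\big),\qquad
  H_0(\tau):=\int(\Phi_0-\Phi_\tau)(1-\cos\theta)\,d\theta .
\]
The Euler--Lagrange equation for $E_\eps$ requires that $\kappa+2\eps w$ take
the same value on both circles, $\kappa$ being the curvature. Thus
$\Omega_\tau$ is critical when
\begin{equation}\label{eps}
  \eps=\eps(\tau):=\frac{\cosh(\tau/2)}{2H(\tau)} .
\end{equation}

\begin{lem}[Critical annuli]\label{l:H}
  As $\tau\to0$, we have $H=H_0+o(\tau^2)$ and $0<H\le C\tau^{1+q/2}$.
\end{lem}

\begin{proof}
  Let $\Psi(\tau):=\int(2\cosh\tau-2\cos\theta)^{q/2}d\theta$. Then
  $\Psi'=qg_0\sinh\tau=O(\tau^{q/2})$. Applying
  $\partial_\tau^2+\partial_\theta^2$ to the integrand gives
  $\Psi''=q\Psi'\coth\tau-\frac{q^2}4\Psi$. Put $T:=\tanh\frac\tau2$. The
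  identity
  $q\,v_F(x)=\int_{\partial F}(y-x)\cdot\nu(y)\,|x-y|^{-\alpha}d\HH(y)$ and
  the definition of $H_0$ yield
  \[
    H=\frac{\Psi-\Psi(0)\cosh(q\tau/2)}{2q},\qquad
    H_0=\frac{\Psi(0)-\Psi}2+\frac{T\Psi'}q .
  \]
  The upper bound for $H$ follows. Moreover,
  \[
    (H-H_0)'=\frac{1-q}{2q}\,T^2\Psi'
    +\frac14\Big(qT\Psi-\Psi(0)\sinh\frac{q\tau}2\Big)=o(\tau).
  \]
  Hence $H=H_0+o(\tau^2)$, which is positive because $H_0\ge c\tau^2$.
\end{proof}

We write sets close to $\Omega_\tau$ in polar coordinates as
\[
  F_u:=\{r_1^2+2r_1u_1(\varphi)<r^2<r_2^2+2r_2u_2(\varphi)\}.
\]
The mass constraint is then linear: $r_1\int u_1=r_2\int u_2$.

\begin{lem}[Second variation]\label{l:second}
  Let $\tau$ be small and fixed, $\eps=\eps(\tau)$ and
  $|F_u|=|\Omega_\tau|$. Then
  \[
    E_\eps(F_u)-E_\eps(\Omega_\tau)=Q(u)+O\big(\|u\|_{C^1}\|u\|_{H^1}^2\big).
  \]
  The quadratic form $Q$ splits over the real orthonormal Fourier basis, and
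  a mode of frequency $k$ with coefficient $\xi=(\xi_1,\xi_2)$ contributes
  $\eps Q_k(\xi)$, where
  \begin{align*}
    Q_k(\xi)&=g_k(\tau)(\xi_2-\xi_1)^2+a_k(\xi_1^2+\xi_2^2)-b_k(\xi_2^2-\xi_1^2),\\
    a_k&=(k^2-1)H+g_1(\tau)-g_k(\tau)-D_k\cosh\tfrac{q\tau}2,\\
    b_k&=(k^2-1)H\tanh\tfrac\tau2+D_k\sinh\tfrac{q\tau}2 .
  \end{align*}
\end{lem}

\begin{proof}
  Since $\Delta|x|^q=q^2|x|^{-\alpha}$, we have
  \[
    V(F)=-\frac1{q^2}\int_{\partial F}\int_{\partial F}
    |x-y|^q\,\nu(x)\cdot\nu(y)\,d\HH(x)\,d\HH(y).
  \]
  For $F=F_u$, each integrand is a fixed bounded factor times a smooth
  function of the values of $u$ and $u'$ at two angles $\varphi,\psi$ and of
  the quotient $(u(\varphi)-u(\psi))/|e^{i\varphi}-e^{i\psi}|$. These
  arguments are $O(\|u\|_{C^1})$ uniformly and $O(\|u\|_{H^1})$ in $L^2$.
  Taylor's formula gives the stated remainder, and the same applies to $P$.
  The linear terms cancel by \eqref{eps} and the mass constraint. By
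  symmetry, $Q$ splits over Fourier modes.

  The perimeter contributes $\frac12(k^2-1)(r_2\xi_1^2+r_1\xi_2^2)$. For
  $\alpha<1$ the potential is $C^1$, and by \eqref{dV} the term $V$
  contributes
  \[
    r_2w'(r_2)\xi_2^2-r_1w'(r_1)\xi_1^2
    +g_k(0)(r_1^q\xi_1^2+r_2^q\xi_2^2)-2g_k(\tau)\xi_1\xi_2 .
  \]
  From $\nabla v_F(x)=-\int_{\partial F}|x-y|^{-\alpha}\nu\,d\HH$ we get
  $r_2w'(r_2)=g_1(\tau)-r_2^qg_1(0)$ and
  $-r_1w'(r_1)=g_1(\tau)-r_1^qg_1(0)$. So this contribution equals
  \[
    g_1(\tau)(\xi_1^2+\xi_2^2)-2g_k(\tau)\xi_1\xi_2
    -D_k(r_1^q\xi_1^2+r_2^q\xi_2^2).
  \]
  Both this expression and the quadratic term of the boundary integral are
  analytic in $\alpha\in(0,2)$, so they agree for all $\alpha$. It remains to
  insert \eqref{eps}.
\end{proof}

\begin{prop}[Stability of thin annuli]\label{p:annuli}
  For all small $\tau$, the annulus $\Omega_\tau$ minimizes $E_{\eps(\tau)}$
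  among the sets $F_u$ of the same mass with $\|u\|_{C^1}$ sufficiently
  small.
\end{prop}

\begin{proof}
  Fej\'er's identity gives
  \[
    p_k:=k^2(1-\cos\theta)-(1-\cos k\theta)
    =2(1-\cos\theta)\sum_{j=1}^{k-1}(k-j)(1-\cos j\theta)\ge0 .
  \]
  With $Y_k:=\int(\Phi_0-\Phi_\tau)p_k\,d\theta$ we can write
  \begin{equation}\label{ak}
    a_k=Y_k+(k^2-1)(H-H_0)-D_k\big(\cosh\tfrac{q\tau}2-1\big).
  \end{equation}
  The form $Q_k$ is positive definite as soon as
  \begin{equation}\label{det}
    a_k>0\qquad\text{and}\qquad b_k^2<a_k^2+2g_k(\tau)a_k .
  \end{equation}

  \emph{High frequencies.} Integrating over $(\frac\pi2,\frac{3\pi}2)$ only,
  we get $Y_k\ge ck^2\tau^2$ for $k\ge2$. By Lemmas \ref{l:fourier} and
  \ref{l:H} there is $k_0$ such that, for all small $\tau$ and all
  $k\ge k_0$,
  \[
    a_k\ge ck^2\tau^2,\qquad 0\le b_k\le\tfrac12a_k+C\tau D_k .
  \]
  If $k\tau\ge1$, then $\tau D_k\le Ca_kD_k/k$. If $k\tau\le1$, then
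  $\tau^2D_k^2\le Cg_k(\tau)a_kD_k^2/k^{1+\alpha}$. By Lemma
  \ref{l:fourier}(ii), \eqref{det} holds in both cases after $k_0$ is
  increased, independently of $\tau$.

  \emph{Frequencies $2\le k<k_0$.} For fixed $k$, dominated convergence gives
  \[
    y_k:=\lim_{\tau\to0}\frac{Y_k}{\tau^2}
    =\frac\alpha2\sum_{j=1}^{k-1}(k-j)(\delta_0+\dots+\delta_{j-1})
    \ge\frac\alpha4k(k-1)\delta_0 .
  \]
  By \eqref{ak} and Lemma \ref{l:H},
  \begin{equation}\label{lim}
    a_k/\tau^2\to y_k-q^2D_k/8,\qquad b_k/\tau\to qD_k/2 .
  \end{equation}
  Since $0<D_k\le(k-1)\delta_1=(k-1)\alpha\delta_0/(2+q)$, Lemma
  \ref{l:fourier}(iii) yields
  \[
    8y_k\ge2(2+q)kD_k>q^2kD_k\ge q^2D_k\big(1+D_k/g_k(0)\big).
  \]
  Together with \eqref{lim}, this gives $a_k>0$ and $b_k^2<2g_k(\tau)a_k$ for
  small $\tau$.

  \emph{Frequencies $0$ and $1$.} For $k=0$ the mass constraint makes $\xi$ a
  multiple of $(r_2,r_1)$. The limits \eqref{lim} hold with $y_0=0$, so
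  \[
    \tau^{-2}Q_0(r_2,r_1)\to g_0(0)-\Big(q-\frac{q^2}4\Big)\delta_0
    \ge g_0(0)-\delta_0>0 .
  \]
  For $k=1$ we have $Q_1=g_1(\tau)(\xi_2-\xi_1)^2$. After a small translation
  the barycenter of $F_u$ is the origin. Both modes of frequency one then
  satisfy $r_2^2\xi_2-r_1^2\xi_1=O(\|u\|_{L^2}^2)$, and $Q_1$ is positive
  definite on the line $r_2^2\xi_2=r_1^2\xi_1$.

  Finally, for fixed $\tau$ the perimeter term, which is of order
  $k^2|\xi|^2$, dominates as $k\to\infty$. Hence $Q(u)$ is at least a
  positive multiple of $\|u\|_{H^1}^2$ for small $u$, and Lemma
  \ref{l:second} gives the claim.
\end{proof}

We turn to the unit disk $B_1$. By \cite[Corollary 3.5]{KM},
\[
  V_0:=V(B_1)=\frac{2\pi^2\Gamma(2-\alpha)}
  {\Gamma(2-\frac\alpha2)\Gamma(3-\frac\alpha2)},
\]
so the mass \eqref{ms} corresponds to
$\eps_s:=(m_s/\pi)^{(1+q)/2}=6\pi/(\alpha qV_0)$.

\begin{prop}[The disk at its stability threshold]\label{p:disk}
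  There are convex sets $F$ of mass $\pi$, arbitrarily close to $B_1$, with
  $E_{\eps_s}(F)<E_{\eps_s}(B_1)$.
\end{prop}

\begin{proof}
  Let $A_t:=\mathrm{diag}(e^t,e^{-t})$ and
  $F_{t,h}:=A_t\{r^2<1+2h\cos4\varphi\}$. For small $t$ and $h$ these sets
  are convex and have mass $\pi$. Pulling the integrals back to $B_1$ shows
  that $f(t,h):=E_{\eps_s}(F_{t,h})-E_{\eps_s}(B_1)$ is smooth. A rotation by
  $\pi/2$ shows that $f$ is even in $t$. We claim that, for $h=O(t^2)$,
  \[
    f(t,h)=\pi(3-\alpha)\big(c_1t^4+c_2t^2h+c_3h^2\big)+O(t^6),
  \]
  where
  \[
    c_1=\frac{3(1+\alpha)}{32},\qquad
    c_2=\frac{3(10+\alpha)}{4(6-\alpha)},\qquad
    c_3=\frac{6(14-\alpha)}{(6-\alpha)(8-\alpha)} .
  \]

  Put $e_\varphi:=(\cos\varphi,\sin\varphi)$, so that
  $|A_te_\varphi|^2=\cosh2t+\sinh2t\cos2\varphi$. The mean of
  $|A_te_\varphi|^{2\nu}$ over $\varphi$ is the Legendre function
  \[
    P_\nu(\cosh2t)=1+\omega\sinh^2t+\tfrac14\omega(\omega-2)\sinh^4t+O(t^6),
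    \qquad\omega=\nu(\nu+1).
  \]
  We have $P(F_{t,0})=2\pi P_{1/2}(\cosh2t)$ and, since $|B_1\cap(B_1+z)|$ is
  radial, $V(F_{t,0})=V_0P_{-\alpha/2}(\cosh2t)$. The terms in $\sinh^2t$
  cancel, and $f(t,0)=\frac{3\pi}{32}(3+\alpha q)t^4+O(t^6)$. This gives
  $c_1$.

  Next,
  $\partial_hf(t,0)=\int(\kappa+2\eps_sv_{F_{t,0}})\cos4\varphi\,d\varphi$,
  where, at the point $A_te_\varphi$,
  \[
    \kappa=(\cosh2t-\sinh2t\cos2\varphi)^{-3/2},\qquad
    v_{F_{t,0}}=\frac1q\int_{-\pi/2}^{\pi/2}
    (2\cos\psi)^q|A_te_{\varphi+\psi}|^{-\alpha}d\psi .
  \]
  To leading order, the coefficients of $\cos4\varphi$ in $\kappa$ and in
  $|A_te_\varphi|^{-\alpha}$ are $\frac{15}4t^2$ and
  $\frac14\alpha(\alpha+2)t^2$. The numbers
  $\gamma_j:=\frac1q\int_{-\pi/2}^{\pi/2}(2\cos\psi)^q\cos2j\psi\,d\psi$
  satisfy $\gamma_{j+1}=\frac{q-2j}{q+2j+2}\gamma_j$. Moreover, $\gamma_0$ is
  the potential of $B_1$ on its boundary, which equals $(2+q)V_0/(4\pi)$ by
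  scaling. Thus $2\eps_s\gamma_2=-3/(6-\alpha)$, and
  \[
    \partial_hf(t,0)=\pi\Big(\frac{15}4-\frac{3\alpha(\alpha+2)}{4(6-\alpha)}\Big)t^2+O(t^4).
  \]
  This gives $c_2$.

  The computation in Lemma \ref{l:second}, for a single unit circle, gives
  $f(0,h)=\pi(\frac{15}2-\eps_sD_4)h^2+O(h^3)$. Since $\delta_0=q\gamma_0$,
  Lemma \ref{l:fourier}(ii) yields $\eps_s\delta_1=\frac32$ and
  \[
    \eps_sD_4=\frac32\Big(1+\frac{2+\alpha}{6-\alpha}
    +\frac{(2+\alpha)(4+\alpha)}{(6-\alpha)(8-\alpha)}\Big).
  \]
  This gives $c_3$ and proves the claim.

  The discriminant $c_2^2-4c_1c_3$ has the sign of
  \[
    (10+\alpha)^2(8-\alpha)-4(1+\alpha)(6-\alpha)(14-\alpha)
    =(464-196\alpha)+\alpha^2(64-5\alpha)>0 .
  \]
  Hence $f(t,h)<0$ for $h=-c_2t^2/(2c_3)$ and small $t\ne0$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
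  Let $K$ be the optimal continuum from Lemma \ref{l:exist}. By Proposition
  \ref{p:nopinch} it has no pinch points. By Proposition \ref{p:regular} it
  is a compact connected $C^1$ surface with boundary, and $M(K)=P(K)$. Its
  interior $\Omega$ is therefore connected, and $E(\Omega)=e$. By Lemma
  \ref{l:exist}, $\Omega$ minimizes $E$ among connected open sets of mass
  $m$.

  Diffeomorphisms preserve connectedness, so $\kappa+2v$ is constant on
  $\partial\Omega$ in the weak sense. Since $v$ is continuous,
  $\partial\Omega$ is of class $C^2$. Small normal graphs over
  $\partial\Omega$ bound connected sets, so $\Omega$ is a local minimizer by
  Lemma \ref{l:local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}]
  (i) By Proposition \ref{p:annuli} and Lemma \ref{l:local}, the annulus
  $\eps(\tau)^{1/(1+q)}\Omega_\tau$ is a local minimizer of $E$ for all small
  $\tau$. Its mass depends continuously on $\tau$, and by Lemma \ref{l:H} it
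  equals
  \[
    2\pi\,\eps(\tau)^{2/(1+q)}\sinh\tau\ge c\,\tau^{-1/(1+q)} .
  \]
  So it takes every sufficiently large value.

  (ii) The first assertion is Proposition \ref{p:disk}, after rescaling. Fix
  a set $F$ from that proposition. Since $P(F)\ge P(B_1)$, we have
  $V(F)<V(B_1)$. Hence $E_\eps(F)-E_\eps(B_1)$ is a decreasing affine
  function of $\eps$ which is negative at $\eps_s$. It is therefore negative
  for all $\eps>\eps_d$, for some $\eps_d\in(0,\eps_s)$, and we take
  $m_d:=\pi\eps_d^{2/(1+q)}$.
\end{proof}

\end{document}
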